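\documentclass[a4paper,11pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\capa}{\mathtt{cap}}

\title{Online Virtual Cluster Embedding with\\ Constant Capacity Violation per VM Flavor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual cluster reserves $N$ virtual machines (VMs), each with $C$ compute units and a path of bandwidth $B$ to a common logical switch. The provider chooses all locations and paths online. The established guarantees for arbitrary substrate networks exceed the capacities by a factor that grows with the network, and they need to know how long requests stay.

This paper gives guarantees that depend on neither the network, the cluster sizes nor the durations. The relevant parameter is the number $k$ of VM flavors $(B,C)$. We present a deterministic polynomial-time algorithm that embeds every offline-feasible request sequence, on any substrate and without migration. It exceeds the capacities by a factor of at most $3k$ if requests are permanent, and at most $9k$ if they depart at unknown times. With departures, a factor of $k/4$ is necessary, even for randomized algorithms. With departures and arbitrary integers $B,C\le M$, the best factor valid for all substrates is $\log^2M$, up to a factor $O((\log\log M)^2)$.

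For permanent requests with a fixed price per VM of each flavor, the algorithm earns a quarter of the optimal profit with violation $2k$. For one flavor and prices in a known range of ratio $\varphi$, the best deterministic competitive ratio at a fixed integer violation $c\ge2$ is $\Theta(\varphi^{1/(c-1)})$, and it is unbounded below violation $2$. The lower bound disproves the logarithmic ratio at violation $2$ claimed for the COVCE algorithm. All upper bounds rest on one fact: for each flavor, every substrate can be cut in advance into stars that are, up to constants, as useful as the whole substrate.
\end{abstract}

\section{Introduction}\label{intro}

Cloud applications run predictably only if the provider reserves bandwidth as well as compute units. The \emph{virtual cluster} (VC) of Ballani et al.~\cite{vc} is the standard way to ask for both. A tenant names a number $N$ of VMs, the compute units $C$ of each VM, and the bandwidth $B$ between each VM and a logical switch. In the online \emph{virtual cluster embedding} problem (VCE), the provider has to place each cluster before seeing the next one.

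A small example shows the difficulty. Suppose that one server has room for eight VMs, that eight further servers have room for one VM each, and that the links are too thin to be used. Eight requests with $N=1$ arrive, followed by one with $N=8$. All nine fit together. Each small request has the same footprint everywhere, but if a single one is put on the large server, the last request is lost. Here the remedy is obvious: use the smallest server that has room. In a general network it is not clear what the smallest place is. A cluster spreads over many servers and links, and its possible embeddings overlap those of other clusters in many ways.

Existing algorithms therefore put an exponentially growing cost on every resource. The GVOP algorithm of Even et al.~\cite{gvop} earns half of the optimal profit in this way, but it violates the capacities by a factor logarithmic in the embedding size and the benefits. Fattohi~\cite{thesis} applied this approach to virtual clusters and found such violations too large in experiments. He proposed the COVCE algorithm, with violation $2$ and a claimed logarithmic competitive ratio, and asked whether the factor $2$ can be improved.

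These algorithms treat a virtual cluster as an arbitrary set of resources. The contribution of this paper is an algorithm, \textbf{S}liced \textbf{F}irst \textbf{F}it (SFF), that uses the star shape and the freedom of placement. Call the pair $(B,C)$ the \emph{flavor} of a request, and let $k$ be the number of flavors. For each flavor, SFF cuts the substrate once into stars, called slices. It then treats the slices like the servers in the example. This answers the following questions for arbitrary substrates.

\begin{enumerate}
\item \emph{How much extra capacity is needed to accept every request of a sequence that fits offline?} For permanent requests, a factor of $3k$ suffices. If requests depart at unknown times, $9k$ suffices and $k/4$ is necessary (Theorems~\ref{thm:all} and~\ref{thm:lower}).
\item \emph{What if $B$ and $C$ are arbitrary integers up to $M$?} With departures, $O(\log^2M)$ suffices and $\Omega((\log M/\log\log M)^2)$ is necessary (Corollary~\ref{cor} and Theorem~\ref{thm:lower}).
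\item \emph{Can the competitive ratio and the violation both be constant?} Yes, for permanent requests, a bounded number of flavors and pay-per-use prices: SFF has ratio $4$ and violation $2k$ (Theorem~\ref{thm:profit}).
\item \emph{What can a deterministic algorithm achieve with violation $2$?} For permanent requests of one flavor whose prices per VM lie in a known range of ratio $\varphi$, the best competitive ratio is $\Theta(\varphi)$. A smaller violation allows no bounded ratio, even for $\varphi=1$. In particular, the ratio claimed for COVCE is not attainable (Theorems~\ref{thm:profit} and~\ref{thm:price}).
\end{enumerate}

Section~\ref{model} defines the model, Section~\ref{background} collects the background, and Section~\ref{related} discusses related work. The algorithm is presented and analyzed in Section~\ref{theory}. Section~\ref{lower} proves the lower bounds. Open questions and a summary follow in Sections~\ref{future} and~\ref{conclusion}.

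\section{Model}\label{model}

\subsection{Virtual Cluster}
A request is a tuple $r=(N_r,B_r,C_r,b_r)$ of three positive integers and a benefit $b_r>0$. It describes a star whose center is the logical switch and whose $N_r$ leaves are VMs. We call $N_r$ its \emph{size}, $(B_r,C_r)$ its \emph{flavor} and $b_r/N_r$ its \emph{price}. A request is \emph{active} from its arrival until its departure, and \emph{permanent} if it never departs.

\subsection{Substrate Network}
The substrate is an undirected graph $S=(V_S,E_S)$ with capacities $\capa:V_S\cup E_S\to\mathbb{Q}_{\ge0}$. It is known in advance. Switches are nodes of capacity $0$. Parallel links are allowed for convenience; they can be subdivided by switches.

\subsection{Virtual Cluster Embedding}
An embedding of $r$ maps the logical switch and the VMs to substrate nodes. For each VM it also selects one path from the logical switch to that VM. The VM consumes $C_r$ at its node and $B_r$ on each link of its path. The logical switch consumes nothing. Several VMs may share a node, and paths may be empty.

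A collection of embeddings has \emph{violation} at most $c$ if the total consumption of every node or link $x$ is at most $c\cdot\capa(x)$. A set of requests is \emph{feasible} if it can be embedded with violation at most $1$. A sequence is feasible if the set of active requests is feasible at every moment.

As usual in resource augmentation, an algorithm with violation $c$ may use its enlarged capacities freely. In particular, a single one of its embeddings may exceed an original capacity. SFF uses this freedom, whereas the embedding oracles in \cite{gvop,thesis} do not. Our lower bounds hold even with it.

\section{Background}\label{background}

\subsection{Online Problems}
An online algorithm embeds or rejects each request on arrival. It learns of a departure only when it happens. An accepted request is never preempted, migrated or rerouted. The violation of the algorithm is the maximum over time.

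We consider two goals. The first is to embed all requests of a feasible sequence with small violation. The second concerns arbitrary sequences of permanent requests. Here an algorithm is \emph{$(c_1,c_2)$-competitive} if its violation is at most $c_2$ and its profit, the sum of the accepted benefits, is at least $1/c_1$ times that of every feasible subset.

\subsection{Flows and Submodularity}
Consider a capacitated network with a sink $\top$. For a set $X$ of other nodes, let $f(X)$ be the value of a maximum flow from $X$ to $\top$. This is the smallest capacity of a cut that separates $X$ from $\top$. Since cut capacities are submodular, $f$ is monotone and submodular~\cite{megiddo}. Hence the gain $f(X\cup\{v\})-f(X)$ does not increase when $X$ grows, and for all sets $X$ and $T$,
\begin{equation}\label{eq:sub}
f(T)\le f(X\cup T)\le f(X)+\sum_{v\in T}\bigl(f(X\cup\{v\})-f(X)\bigr).
\end{equation}
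This is the inequality behind the analysis of greedy submodular maximization by Nemhauser, Wolsey and Fisher~\cite{nwf}.

\section{Related Work}\label{related}

Rost, Fuerst and Schmid~\cite{vcace} showed that a single virtual cluster can be embedded optimally by single-commodity flow computations. We use their flow network. For the offline embedding of many requests, Rost and Schmid~\cite{rounding} obtain approximations by randomized rounding, with a violation that depends on the substrate size.

The online algorithms in \cite{gvop,thesis} descend from the routing algorithm of Awerbuch, Azar and Plotkin~\cite{aap} and the primal-dual framework of Buchbinder and Naor~\cite{survey}. GVOP is $(2,O(\log(w\alpha)))$-competitive, where $w$ bounds the total allocation of an embedding and the benefits lie in $[1,\alpha]$. Bansal et al.~\cite{blnz} minimize the violation when all requests are accepted. On $n$ nodes, with known durations that differ by a factor of at most $D$, they lose a factor $O(\log(nD))$ over the embedding of a single request. These results cover more general requests than ours, and they remain stronger when there are many flavors and the durations are known.

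Unknown durations are much harder in general. Azar, Broder and Karlin~\cite{abk} proved a deterministic lower bound of $\Omega(\sqrt n)$ for jobs that may only run on given subsets of $n$ machines. Related machines, which differ only in speed, are an exception. Assigning each job to the slowest machine with room gives a constant ratio, as shown by Aspnes et al.~\cite{aafpw} for permanent jobs and by Azar et al.~\cite{temporary} for temporary ones. The placement rule of SFF is theirs, and our analysis of departures adapts the argument of~\cite{temporary}. The new step is the reduction from an arbitrary network to this setting.

Our lower bound with departures builds on the fragmentation argument of Gao, Rosenberg and Sitaraman~\cite{grs} for tree machines. The one for permanent requests follows the nested adversary of Azar, Naor and Rom~\cite{anr}. In both cases the work lies in forcing a freely placed cluster to occupy a long interval. The lower bound on the profit uses the familiar device of increasing benefits, as in~\cite{aap}.

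\section{Theory}\label{theory}

\subsection{Slicing the Substrate}

Fix a flavor $(B,C)$. A \emph{slot} at a node $v$ is a possibly empty path starting at $v$. It reserves $B$ on each of its links and $C$ at its last node. A \emph{slice} is a node together with a multiset of slots at that node, and its \emph{size} is the number of these slots.

For numbers $y_1\ge\dots\ge y_m>0$, write $Y_p=y_1+\dots+y_p$, $Y_0=0$ and $y_{m+1}=0$. A set $A$ of requests is \emph{admissible} for these numbers if
\begin{equation}\label{eq:adm}
\sum_{r\in A}\max\{N_r-y_{p+1},\,0\}\le Y_p\qquad\text{for all }p=0,\dots,m.
\end{equation}
In words, the $p$ largest slices have room for everything by which the requests exceed the next slice.

\begin{theorem}\label{thm:slice}
For every substrate and flavor, one can compute in polynomial time slices of sizes $y_1\ge\dots\ge y_m>0$ such that
\begin{enumerate}
\item[(a)] all slots together respect the capacities, and
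\item[(b)] every feasible set of requests of this flavor is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
Form the \emph{slot network} as follows. Give each link $e$ the capacity $\lfloor\capa(e)/B\rfloor$, and join each node $v$ to a new sink $\top$ by an arc of capacity $\lfloor\capa(v)/C\rfloor$. Let $f$ be its maximum flow function.

Start with $X_0=\emptyset$. In step $j$, let $v_j$ maximize the gain $y_j=f(X_{j-1}\cup\{v_j\})-f(X_{j-1})$, and put $X_j=X_{j-1}\cup\{v_j\}$. Stop after step $m$ when all gains are zero. Then $f(X_p)=Y_p$, and the $y_j$ are nonincreasing by submodularity.

(a) We construct an integral flow in which each $v_j$ sends exactly $y_j$. Suppose this has been done for $v_1,\dots,v_{j-1}$. Attach a source to $v_1,\dots,v_j$ by arcs of unbounded capacity, and augment along simple paths until the flow has value $Y_j$. A simple augmenting path does not return to the source, so no $v_i$ sends less than before. The first $j-1$ nodes cannot send more than $f(X_{j-1})=Y_{j-1}$ in total. Their amounts are therefore unchanged, and $v_j$ sends $y_j$.

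At the end, cancel opposite flows on each link and decompose the flow into paths. The $y_j$ unit paths from $v_j$, without their last arcs, are the slots of slice $j$. Equal slots are stored with their multiplicity, which keeps the representation polynomial.

(b) Fix $p$ and a feasible set. Let $A$ consist of its requests of size greater than $y_{p+1}$. Take an embedding of $A$ with violation at most $1$, and let $T$ be the set of nodes that host a logical switch. The VMs define a flow of value $\sum_{r\in A}N_r$ from $T$ to $\top$ in the slot network. By the greedy choice, every gain with respect to $X_p$ is at most $y_{p+1}$. Since $|T|\le|A|$, inequality~\eqref{eq:sub} gives
\[
\sum_{r\in A}N_r\le f(T)\le Y_p+|A|\cdot y_{p+1}.\qedhere
\]
\end{proof}

\subsection{The SFF Algorithm}

Algorithm~\ref{alg} has a parameter $c\ge1$. Each flavor has its own slicing of the whole substrate, computed when the flavor first appears. The flavors therefore need not be known in advance. The number of VMs currently in slice $j$ is denoted by $\ell_j$.

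\begin{algorithm}[ht]
\caption{SFF$(c)$, upon the arrival of a request $r$\label{alg}}
\If{the flavor of $r$ is new}{compute its slices by Theorem~\ref{thm:slice}\;}
\For{$j=m,m-1,\dots,1$, over the slices of this flavor}{
  \If{$\ell_j+N_r\le c\cdot y_j$}{
    place the logical switch at $v_j$\;
    put the VMs one by one on a least loaded slot of slice $j$\;
    \Return accept\;
  }
}
\Return reject\;
\end{algorithm}

If $c$ is an integer, no slot ever carries more than $c$ VMs. Indeed, before a VM is placed, its slice holds fewer than $cy_j$ VMs, so some slot carries fewer than $c$. By Theorem~\ref{thm:slice}(a), the violation is then at most $c$ per flavor. The time per request is polynomial in the size of the substrate description and in $N_r$.

\subsection{Theorems and Proofs}

We first record two facts about permanent requests of one flavor. At any moment, let $p\ge0$ be the largest index such that the slices $1,\dots,p$ are all nonempty.
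\begin{enumerate}
\item[(F1)] Every request that was rejected or placed in one of the slices $1,\dots,p$ has size greater than $cy_{p+1}$.
\item[(F2)] We have $\ell_{j-1}+\ell_j>cy_j$ for $2\le j\le p$, and $N_r+\ell_1>cy_1$ for every rejected request $r$.
\end{enumerate}
Fact (F1) is trivial for $p=m$. Otherwise, slice $p+1$ has always been empty, and the request did not fit there. Fact (F2) holds because a request in slice $j-1$ did not fit into slice $j$, a rejected request did not fit into slice $1$, and the numbers $\ell_j$ only grow.

\subsubsection{Embedding All Requests}

\begin{theorem}\label{thm:all}
Consider any substrate and any feasible sequence with at most $k$ flavors.
\begin{enumerate}
\item[(a)] If the requests are permanent, SFF$(3)$ embeds all of them with violation at most $3k$.
\item[(b)] If they may depart at unknown times, SFF$(9)$ embeds all of them with violation at most $9k$.
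\end{enumerate}
\end{theorem}

The violation was bounded above, so it remains to show that nothing is rejected. The flavors are handled independently, and we fix one of them. Every set of simultaneously active requests of this flavor is admissible. In particular, $m\ge1$.

\paragraph{Proof for permanent requests:}
Consider the first rejection, and let $\ell_0$ be the size of the rejected request. Let $A$ consist of this request and those in the slices $1,\dots,p$. Its total size is $W=\ell_0+\dots+\ell_p>0$. Adding the inequalities $\ell_{j-1}+\ell_j>3y_j$ from (F2) for $1\le j\le p$ gives $2W>3Y_p$. By (F1), every $r\in A$ has $N_r-y_{p+1}>\frac23N_r$. Admissibility now yields $Y_p>\frac23W>Y_p$, a contradiction.\hfill$\square$

\paragraph{Proof for unknown durations:}
Call an index $j\in\{1,\dots,m\}$ \emph{overfull} if there is a set $A$ of simultaneously active requests with two properties: its total size exceeds $3Y_j$, and none of its requests fitted, on arrival, into any of the slices $j+1,\dots,m$.

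Suppose that a request is rejected. Together with the requests in slice $1$ at that moment, it shows that the index $1$ is overfull. Let $j$ be the largest overfull index, with a set $A$ of total size $W>3Y_j$.

By \eqref{eq:adm} with $p=m$, we have $W\le Y_m$. Hence there is a smallest index $h$ with $Y_h\ge\frac23W$. It satisfies $Y_h>2Y_j$, so $h>j$. By \eqref{eq:adm} with $p=h-1$,
\[
\sum_{r\in A}(N_r-y_h)\le Y_{h-1}<\tfrac23W.
\]
Thus some $r\in A$ has $N_r<3y_h$. When $r$ arrived, it fitted into none of the slices $i=j+1,\dots,h$. At that moment, each of them held more than $9y_i-3y_h\ge6y_i$ VMs. The requests in these slices had total size greater than
\[
6(Y_h-Y_j)>3Y_h.
\]
They were active simultaneously, and by the scanning order none of them had fitted into a slice after $h$. So $h$ is overfull, contrary to the choice of $j$.\hfill$\square$

\medskip
Rounding and doubling remove the bound on the number of flavors and the promise of feasibility, respectively.

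\begin{corollary}\label{cor}
The following hold on every substrate, for deterministic online algorithms and unknown durations.
\begin{enumerate}
\item[(a)] Every feasible sequence with $B_r,C_r\le M$ for all $r$ can be embedded with violation at most $18(\lceil\log_2M\rceil+1)^2$.
\item[(b)] If a sequence with $k$ flavors becomes feasible when the capacities are multiplied by $\lambda^*$, it can be embedded with violation at most $36k\lambda^*$, without knowledge of $\lambda^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Round $B_r$ and $C_r$ up to powers of two. The rounded sequence has at most $(\lceil\log_2M\rceil+1)^2$ flavors and is feasible for doubled capacities. Apply Theorem~\ref{thm:all}(b).

(b) Let $r$ be the first request, and start with $\lambda=C_r/\max_{v\in V_S}\capa(v)\le\lambda^*$. Run SFF$(9)$ with the capacities multiplied by $\lambda$. Whenever it rejects, double $\lambda$ and pass this request and the later ones to a fresh copy of SFF$(9)$. A copy with $\lambda\ge\lambda^*$ never rejects. So the last value of $\lambda$ is at most $2\lambda^*$, and all values sum to at most $4\lambda^*$.
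\end{proof}

\subsubsection{Maximizing the Profit}

Now the sequence is arbitrary, and SFF may have to reject. We first count VMs.

\begin{lemma}\label{lem:count}
Let $0<\varepsilon\le1$. Run SFF$(1+\varepsilon)$ on permanent requests of one flavor, and let $W$ be the total size it accepts. Then every admissible subset of the requests has total size at most $8W/\varepsilon$. For $\varepsilon=1$, the bound is $4W$.
\end{lemma}

\begin{proof}
Put $c=1+\varepsilon$ and consider the final state. Let $R$ be the set of rejected requests in the admissible subset, and let $W_R$ be their total size. The subset has total size at most $W+W_R$, so assume $R\ne\emptyset$.

By \eqref{eq:adm} with $p=0$, a request in $R$ has size at most $y_1$. Now let $p$ be as in (F1) and (F2). Fact (F2) gives
\begin{equation}\label{eq:two}
\ell_1>\varepsilon y_1\qquad\text{and}\qquad c\,(Y_p-y_1)\le2W-\ell_1.
\end{equation}
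By (F1) and admissibility, $(1-1/c)W_R\le Y_p$, that is, $W_R\le cY_p/\varepsilon$. For $\varepsilon=1$, this gives $W_R\le2Y_p\le2W+\ell_1\le3W$.

For general $\varepsilon$, there are two cases. If $\ell_1\ge y_1/3$, then $cY_p\le2W+5\ell_1\le7W$, so $W_R\le7W/\varepsilon$. If $\ell_1<y_1/3$, apply (F1) to a request in slice $1$ to get $y_{p+1}<\ell_1<y_1/3$. By (F2), every request in $R$ has size greater than $2y_1/3>2y_{p+1}$. Admissibility and \eqref{eq:two} then give $W_R\le2Y_p\le2(W/\varepsilon+2W)\le6W/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:profit}
Consider permanent requests of at most $k$ flavors on any substrate. Suppose that the prices of each flavor lie in a known interval $[\pi,\varphi\pi]$, where $\pi$ may depend on the flavor. For every integer $L\ge1$, there are deterministic polynomial-time algorithms that are
\[
\bigl(4\varphi^{1/L},\ 2kL\bigr)\text{-competitive}\qquad\text{and}\qquad\bigl(8L\varphi^{1/L},\ k(L+1)\bigr)\text{-competitive},
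\]
respectively.
\end{theorem}

\begin{proof}
Divide the requests of each flavor into $L$ classes, within which the prices differ by a factor of at most $\varphi^{1/L}$. The classes of a flavor share its slices and slots. Each class runs SFF$(1+\varepsilon)$ with its own counters $\ell_j$, and a least loaded slot is chosen with respect to all classes together.

Take $\varepsilon=1$ for the first algorithm and $\varepsilon=1/L$ for the second. Slice $j$ then holds at most $2Ly_j$ or $(L+1)y_j$ VMs, so a slot carries at most $2L$ or $L+1$ of them. This bounds the violation.

The requests that an optimal solution takes from one class are feasible, and hence admissible. By Lemma~\ref{lem:count}, their total size is at most $4$ or $8L$ times the size that the algorithm accepts from this class. Passing from sizes to benefits costs a factor of at most $\varphi^{1/L}$. Summing over the classes completes the proof.
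\end{proof}

The pay-per-use benefits $b_r=N_r(B_r+C_r)$ studied in \cite{thesis} have $\varphi=1$. For them, SFF$(2)$ is $(4,2k)$-competitive. For $\varphi>1$, the choice $L=\lceil\log_2\varphi\rceil$ gives ratio $8$ with violation $2k\lceil\log_2\varphi\rceil$.

\paragraph{Remark 1.}
The proof of Theorem~\ref{thm:slice}(b) only needs a fractional flow in the slot network, and the later arguments work for real sizes. So the violation can be brought close to $1$ if single VMs are small. Consider permanent requests of one flavor with a fixed price. Suppose that all positive link capacities are at least $B/\varepsilon$ and all positive node capacities are at least $C/\varepsilon$, where $0<\varepsilon\le1$. Slice the substrate with its capacities multiplied by $1+2\varepsilon$. Every capacity of the slot network grows by a factor of at least $1+\varepsilon$, so feasible sets are admissible for the numbers $y_j/(1+\varepsilon)$. SFF$(1+\varepsilon)$ on these numbers puts at most one VM on each slot and is $(8/\varepsilon,1+2\varepsilon)$-competitive.

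\paragraph{Remark 2.}
If a single VM fits everywhere, only the ratio $B/C$ matters. Let $u_E$ and $u_V$ be the smallest positive link and node capacities, and assume $B_r\le u_E$ and $C_r\le u_V$ for all $r$. For a ratio $\theta$, put $B^*=\min\{u_E,\theta u_V\}$ and slice the doubled substrate for the flavor $(B^*,B^*/\theta)$. The doubling makes up for the rounding in the slot network. A VM of a request with $B_r/C_r=\theta$ takes a fraction $B_r/B^*\le1$ of a slot, and feasible sets are admissible with the sizes $N_rB_r/B^*$. With these sizes, SFF$(9)$ loads no slot above $10$. Hence feasible sequences with unknown durations can be embedded with violation $20$ per distinct ratio, whatever the number of flavors.

\section{Lower Bounds}\label{lower}

We evaluate the guarantees against worst-case instances, first for the number of flavors and then for the prices.

\subsection{The Number of Flavors}

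\begin{theorem}\label{thm:lower}
Let $k\ge1$, and consider online algorithms that embed all requests.
\begin{enumerate}
\item[(a)] There is a substrate on which every randomized algorithm has violation at least $k/4$ with probability at least $1/2$, for some feasible sequence with departures.
\item[(b)] There is a substrate on which every deterministic algorithm has violation at least $\frac3{16}\lfloor\sqrt k\rfloor$, for some feasible sequence of permanent requests.
\end{enumerate}
In both cases the sequence has at most $k$ flavors, and $N_r,B_r,C_r\le(16k)^{3\lceil\sqrt k\rceil}$ for all $r$.
\end{theorem}

If the parameters are bounded by $M$, one can take $k=\Theta((\log M/\log\log M)^2)$. So Corollary~\ref{cor}(a) is optimal up to a factor $O((\log\log M)^2)$.

\subsubsection{The Lane Network}

Put
\[
s=\lceil\sqrt k\rceil,\qquad K=16k,\qquad H=K^s,\qquad U=K^{2s},\qquad D=4k\,q^{k+1},
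\]
where $q$ is a multiple of $2s$ that is sufficiently large in terms of $k$. All asymptotic notation in this proof refers to $q\to\infty$ with $k$ fixed.

Write a \emph{level} $t\in\{1,\dots,k\}$ as $t=(i-1)s+j$ with $1\le i,j\le s$. A \emph{$t$-cluster} is a request with
\[
B_t=K^i,\qquad C_t=K^j,\qquad N_t=K^jU/B_t.
\]
Note that $K^{s+1}\le N_t\le K^{3s}$.

The substrate contains $H$ disjoint paths, the \emph{lanes}. Each lane has nodes of capacity $0$ at the positions $0,\dots,D$, and links of capacity $U$. For $0\le x<D$, \emph{column} $x$ consists of the $H$ links between the positions $x$ and $x+1$. Its \emph{load} is the total bandwidth on these links divided by $HU$. The violation is at least the load of any column.

For $0\le j\le s$, group the lanes into \emph{$j$-bundles} of $K^j$ consecutive lanes. For $1\le t\le k+1$, cut $[0,D]$ into \emph{$t$-intervals} of length $q^t$. One end of a $t$-interval is an even multiple of $q^t$, and the other is an odd multiple.

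A \emph{$t$-cell}, for $t=(i-1)s+j\le k$, is a pair of a $t$-interval and a $j$-bundle. Each $t$-cell gets its own switch and its own $N_t$ servers of capacity $C_t$. These are said to have level $t$. Every lane of the cell is joined
\begin{itemize}
\item at the even end to the switch, by $U/B_t$ parallel links of capacity $B_t$, and
\item at the odd end to $U/B_t$ of the servers, by one link of capacity $B_t$ each.
\end{itemize}
Every server has exactly one link. A $t$-cluster fits exactly into a $t$-cell, and cells without a common lane link can be used together. The number $n_t$ of $t$-cells satisfies
\begin{equation}\label{eq:cells}
n_t=\frac{H}{K^j}\cdot\frac D{q^t}\ge\frac D{q^t},\qquad n_tN_tB_t=HU\cdot\frac D{q^t}.
\end{equation}

An algorithm need not embed clusters into cells. The next lemma shows that it cannot avoid the long paths by doing something else. Call a VM of a $t$-cluster \emph{crossing} if it sits on a server of level $t$ and its path uses every column of one of the two $t$-intervals that meet at the position of this server.

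\begin{lemma}\label{lem:cross}
If at least $n_t/(4k)$ many $t$-clusters are embedded with violation at most $k$, then at least $3/4$ of their VMs are crossing.
\end{lemma}

\begin{proof}
Let $t=(i-1)s+j$, and consider another level $t'=(i'-1)s+j'$. Since $k<K$, its links are unusable for $t$-clusters if $i'<i$, and its servers are unusable if $j'<j$. No server holds a whole $t$-cluster, because $kK^s<N_t$. So a cluster uses the link of every server that it occupies. Hence all VMs sit on servers with $i'\ge i$ and $j'\ge j$, which have level at least $t$.

By \eqref{eq:cells}, there are $O(D/q^{t+1})$ servers of level greater than $t$, and each holds at most $kK^s=O(1)$ VMs. The number of VMs is at least $D/(4kq^t)$. For large $q$, at most $1/8$ of the VMs therefore sit on such servers.

Next, take an odd multiple $z$ of $q^t$ and a $(j-1)$-bundle. Their \emph{pocket} consists of the lane nodes of the bundle at positions strictly between $z-q^t$ and $z+q^t$, together with the servers and switches attached to these nodes by usable links. A switch of level at least $t$ is attached at an even multiple of $q^t$, so it lies in no pocket. A switch of lower level with usable links has $i'=i$ and $j'<j$, so it joins lane nodes of a single $(j-1)$-bundle at a single position. Therefore the pockets are disjoint, and the only usable links that leave a pocket are the lane links at its two ends.

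Consequently, a VM on a server of level $t$ is crossing unless its logical switch lies in the same pocket. A pocket contains $2K^{j-1}U/B_t=2N_t/K$ servers of level $t$, and each holds at most $k$ VMs. So this exception applies to at most $2kN_t/K=N_t/8$ VMs of each cluster.
\end{proof}

\subsubsection{Requests with Departures}

\paragraph{Proof of Theorem~\ref{thm:lower}(a):}
The input is random and does not depend on the algorithm. It has phases $t=1,\dots,k$. In phase $t$, first $n_t/2$ many $t$-clusters arrive. Then each of them is \emph{flagged} independently with probability $1/(2k)$. If at most $n_t/(2k)$ are flagged, the flagged ones stay forever and the others depart. Otherwise all of them depart. The threshold is twice the expectation and $n_t\to\infty$, so the second case has probability $o(1)$.

Every such sequence is feasible. Put the departing clusters of phase $t$ into the $n_t/2$ many $t$-cells in $[D/2,D]$. Put the staying ones into the $n_t/(2k)$ many $t$-cells in $[(t-1)D/(2k),\,tD/(2k)]$.

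For the analysis, we select sets $Z_1,\dots,Z_{k+1}$ of columns, where $Z_t$ has one column in each $t$-interval. The set $Z_1$ is arbitrary. Let $\mu_t$ be the average load on $Z_t$ at the start of phase $t$, so $\mu_1=0$. Condition on everything up to the end of the arrivals of phase $t$, and suppose that the violation so far is at most $k$. We show that with probability $1-o(1)$ there is a choice of $Z_{t+1}$ with
\begin{equation}\label{eq:step}
\mu_{t+1}\ge\mu_t+\tfrac14 .
\end{equation}

Each column is used by at most $\Gamma=kHU$ clusters. Call a $t$-cluster \emph{short} if it uses at most $16\Gamma$ columns of $Z_t$. At most $|Z_t|/16\le n_t/16$ of the $t$-clusters are not short, which is $1/8$ of them. By Lemma~\ref{lem:cross}, at least $5/8$ of the new VMs are crossing and belong to short clusters. Each of these puts bandwidth $B_t$ on a column of $Z_t$.

For $x\in Z_t$, let $h(x)\le k$ be the load caused by the short $t$-clusters and the clusters that stayed from earlier phases. By \eqref{eq:cells}, the average of $h$ over $Z_t$ is at least
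\[
\mu_t+\frac58\cdot\frac{n_tN_tB_t}{2HU|Z_t|}=\mu_t+\frac5{16}.
\]

A $(t+1)$-interval contains $q$ columns of $Z_t$. Call the $\lceil q/(16k)\rceil$ of them with the largest values of $h$ its \emph{candidates}. Fewer than $q/(16k)$ of the $q$ values exceed that of a given candidate, and all are at most $k$. So the value of a candidate is at least the average of the $q$ values minus $1/16$.

A candidate shares a short cluster with fewer than $16\Gamma^2$ other candidates. Hence there are $\Omega(q)$ candidates no two of which share a short cluster. For each of these, all short clusters that use it are flagged with probability at least $(2k)^{-\Gamma}$, and these events are independent. Thus, except with probability $e^{-\Omega(q)}$, the interval has a candidate all of whose short clusters are flagged.

The number of intervals is polynomial in $q$. So with probability $1-o(1)$, every $(t+1)$-interval has such a candidate and the flagged clusters stay. Let $Z_{t+1}$ consist of one such candidate $x$ from each interval. After the departures, $x$ still has load at least $h(x)$, which proves \eqref{eq:step}.

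Over the $k$ phases, with probability $1-o(1)$, either the violation exceeds $k$ or $\mu_{k+1}\ge k/4$. By averaging, there is a fixed sequence on which the violation is at least $k/4$ with probability at least $1/2$.\hfill$\square$

\subsubsection{Permanent Requests}

\paragraph{Proof of Theorem~\ref{thm:lower}(b):}
After decreasing $k$, we may assume $k=s^2$. Give each column $x$ the digits
\[
d_i(x)=1+\Bigl(\bigl\lfloor x/(2q^{is})\bigr\rfloor\bmod s\Bigr),\qquad i=1,\dots,s.
\]
The period $2sq^{is}$ of $d_i$ divides $q^{is+1}$. This has three consequences. The digits of a uniformly random column are independent and uniform. For $t=(i-1)s+j$, the digits $d_i,\dots,d_s$ are constant on the two $t$-intervals around any odd multiple of $q^t$. Finally, every combination of $d_1,\dots,d_{i-1}$ occurs equally often in each $t$-interval.

For each $t=(i-1)s+j$, delete the switches and servers of all $t$-cells with $d_i\ne j$. This leaves $n_t/s$ many $t$-cells. Lemma~\ref{lem:cross} still applies, since the new substrate is a subgraph of the old one.

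Draw a uniformly random column $x$ and put $\beta_i=d_i(x)$. In phase $i=1,\dots,s$, send $n_t/(4s)$ permanent $t$-clusters, where $t=(i-1)s+\beta_i$.

This sequence is feasible. Among the remaining $t$-cells, a fraction $(1-1/s)^{s-i}>1/4$ satisfies $d_{i'}\ne\beta_{i'}$ for all $i'>i$. Use these cells for phase $i$. A column is then used in phase $i$ only if $i$ is the last index at which its digits agree with $\beta_1,\dots,\beta_s$. So no two phases share a column.

Consider a deterministic algorithm. If its violation exceeds $k$ on one of these sequences, we are done. Otherwise, condition on $\beta_1,\dots,\beta_i$, which fixes its embeddings in phase $i$. The column $x$ is equally likely to lie in each of the $D/(sq^t)$ many $t$-intervals with $d_i=\beta_i$. A crossing VM uses all columns of one of these intervals. By Lemma~\ref{lem:cross} and \eqref{eq:cells}, the expected load that phase $i$ puts on $x$ is at least
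\[
\frac34\cdot\frac{n_t}{4s}\cdot\frac{N_tB_t}{HU}\cdot\frac{sq^t}{D}=\frac3{16}.
\]
The expected final load of $x$ is thus at least $3s/16$, and some choice of $x$ attains this bound.\hfill$\square$

\subsection{The Range of Prices}

\begin{theorem}\label{thm:price}
Let the substrate be a switch with $N$ servers attached, where all servers and links have capacity $1$. Consider deterministic algorithms for permanent requests of flavor $(1,1)$.
\begin{enumerate}
\item[(a)] With violation less than $2$, the competitive ratio is at least $N$, even if all prices are $1$.
\item[(b)] Let $c\ge2$ be an integer and $1\le\varphi\le N$. With violation less than $c+1$ and prices in $[1,\varphi]$, the competitive ratio is at least $\varphi^{1/(c-1)}/c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c=1$ in case (a). With violation less than $c+1$, the substrate holds at most $cN$ VMs. First send a request of size $1$ and price $1$. If it is rejected, the ratio is infinite. If it is accepted, there is room for at most $c-1$ requests of size $N$. For (a), send one such request with price $1$. It is feasible by itself but must be rejected.

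For (b), put $g=\varphi^{1/(c-1)}\le N$. Send requests of size $N$ with prices $1,g,\dots,g^{c-1}$, and stop at the first rejection, say at price $g^t$. The optimum is at least $Ng^t$. The algorithm has accepted at most $c$ requests, each of benefit at most $Ng^{t-1}$.
\end{proof}

Together with Theorem~\ref{thm:profit} for $k=1$ and $L=c-1$, this shows that the best deterministic ratio for one flavor is $\Theta(\varphi^{1/(c-1)})$ at every fixed integer violation $c\ge2$. Part (a) answers the question of \cite{thesis} for deterministic algorithms: on general substrates, the factor $2$ cannot be improved.

\paragraph{Remark 3.}
Theorem~2 of \cite{thesis} states that the deterministic algorithm COVCE is $(4\ln(1+|G_S|C_{\max}\alpha)+1,\,2)$-competitive. Here $|G_S|=|V_S|+|E_S|$, $C_{\max}$ is the largest capacity and $\alpha$ is the largest benefit. Take $c=2$ and $N=\varphi=1000$ in Theorem~\ref{thm:price}(b). Then $|G_S|=2001$, $C_{\max}=1$ and $\alpha\le10^6$, so the stated ratio is below $87$. However, every deterministic algorithm with violation $2$ has ratio at least $500$. The proof in \cite{thesis} estimates the increase of the exponential costs by a derivative. This fails because an acceptance is a discrete step that can fill a whole resource. The bound of $2$ on the violation of COVCE is not affected.

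\section{Future Work}\label{future}

For feasible sequences of permanent requests, the best deterministic violation lies between $\Omega(\sqrt k)$ and $3k$, and we have not determined it. We also do not know the best constants in place of $3$ and $9$, or the correct power of $\log\log M$ in Corollary~\ref{cor}(a).

The lane network has very long paths, so data center topologies may allow a weaker dependence on $k$. The present work contains no experiments. A comparison of SFF with the heuristics of \cite{thesis} on fat-trees and MDCubes would show how much of the violation is used in practice.

\section{Conclusion}\label{conclusion}

For virtual clusters of one flavor, an arbitrary substrate behaves, up to constants, like a list of separate servers. This list can be computed once by maximum flow computations. First fit on it embeds every feasible sequence with constant violation per flavor, even if the durations are unknown, and in that setting the linear dependence on the number of flavors is optimal. For permanent requests of one flavor with pay-per-use prices, the same algorithm has a constant competitive ratio at violation $2$. On general substrates, this is the smallest violation at which a deterministic algorithm can have one.

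\end{document}
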